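# Polynomial-Time Denoising of Light-Tailed Data That Nearly Matches the Best Union of Sparsifying Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract** A union of $K$ learned sparsifying transforms (OCTOBOS) is an effective model for denoising image patches. Learning it is a non-convex problem, and the known convergence guarantees say nothing about the quality of the denoised image. We show that one semidefinite program, built from the noisy image alone, nearly matches the best such denoiser. Fix an accuracy $\epsilon$ and a bound on the signal-to-noise ratio. Suppose that the noise is white Gaussian of level $\sigma$, the patch size $n$ is large, $K\le\exp(n^c)$ for a small constant $c$, and the image has at least $\mathrm{poly}(nK)$ patches. The program is then solved in polynomial time. With high probability, its root mean square error exceeds by at most $\epsilon\sigma$ that of every $K$-transform denoiser with well-scaled matrices and exponentially light-tailed coefficients. The competing denoiser may choose its transforms, clusters and sparsity levels from the clean image. No generative model, incoherence or separation is needed. For subgaussian random patches and $K\le n^{\log n}$, the tail condition is automatic. This yields nearly Bayes-optimal denoising for every mixture of $K$ orthogonal transforms with independent subgaussian codes. The block structure is essential: if a patch may combine atoms from different transforms, statistical query algorithms need complexity $n^{\Omega(\log K)}$. Our exponents depend on the fixed constants, and the method does not output transforms.

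**Keywords** Sparsifying transform learning · Union of transforms · Image denoising · Oracle inequalities · Sum of squares · Statistical queries

## 1 Introduction

Wen et al. (2015) proposed to model image patches by a union of square sparsifying transforms, with each patch assigned to one transform. Stacking the transforms gives an overcomplete transform with a block constraint, which they named OCTOBOS. Their denoiser learns the transforms and clusters from the noisy image, thresholds each patch, and averages the results. In their experiments it was faster and more accurate than K-SVD denoising (Elad and Aharon 2006) with the same number of atoms.

Their analysis shows that alternating learning converges to a set of partial minimizers. Two questions remain behind this result. Can an efficient method, given only noisy data, perform as well as the *best* union of transforms? And does the block structure make this task easier than it is for an unstructured dictionary? We answer both affirmatively for light-tailed data, at fixed accuracy and bounded signal-to-noise ratio. The second answer holds in the statistical query model.

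### 1.1 Sparse Models and Their Guarantees

Most global guarantees for sparse modeling assume that a single dictionary generates the data from random codes. This covers square dictionaries (Spielman et al. 2012; Sun et al. 2017) and certain overcomplete ones (Barak et al. 2015). For one unitary transform, alternating minimization recovers the generating model locally (Ravishankar et al. 2018). None of these results handles unknown clusters, or an image that fits the model only loosely.

Unknown clusters are an obstacle even for the Gaussian mixture models (GMMs) used in denoising by Zoran and Weiss (2011) and Yu et al. (2012). Well-conditioned mixtures can be learned in total variation in time $n^{\mathrm{poly}(K/\epsilon)}$ (Chen et al. 2024). Statistical query algorithms need complexity $n^{\Omega(K)}$ to learn general mixtures in that metric (Diakonikolas et al. 2017). Denoising is judged by the error per pixel, which is a weaker criterion, and we exploit this difference.

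### 1.2 Our Contributions

#### 1.2.1 Denoising Without Learning the Transforms

Up to a term that is common to all estimates, the squared error of an estimate is its squared residual plus twice its correlation with the noise. Only the correlation is unobserved. We optimize jointly over the estimate and over a polynomial upper bound on this correlation, whose average can be estimated from noisy data. This problem is convex.

The main step is to show that one polynomial, of degree $O(1+\log K/\log n)$, gives an accurate bound for all $K$ transforms at once. Such a polynomial has only $\mathrm{poly}(nK)$ coefficients.

#### 1.2.2 Highlights

In the following statements $n$ is large. The accuracy and the bounds on signal level, matrix scaling and tails are fixed.

(i) For an image with $\mathrm{poly}(nK)$ patches and $K\le\exp(n^c)$, we match every light-tailed OCTOBOS estimate in polynomial time, with leading constant one and additive error $\epsilon\sigma$. Overlapping patches and arbitrary sparsity levels are allowed (Theorem 1).

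(ii) For cluster-wise affine estimates, such as GMM Wiener filtering, no tail condition is needed. The excess mean square error is at most $9n^{-1/4}\sigma^2$ (Corollary 1).

(iii) For subgaussian patches and $K\le n^{\log n}$, a denoiser with the guarantee in (i) can be trained in time $\mathrm{poly}(nK)$. It is nearly Bayes-optimal for mixtures of arbitrary orthogonal transforms with independent subgaussian codes (Theorem 2 and Corollary 2).

(iv) The training in (iii) uses only statistical queries. Without the block constraint, the same task has statistical query complexity $n^{\Omega(\log K)}$ (Theorem 3).

#### 1.2.3 Related Work

The closest work in spirit is that of Hazan and Ma (2016). They use sum-of-squares relaxations to compete with the best dictionary without recovering it. Their task is compression, and their error is within a constant factor of optimal, plus an additive term. With $m$ atoms, their code length carries a factor $m^{1/p}$ when the exponent of the running time is $O(p^2)$.

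Our objective descends from the unbiased risk estimate of Stein (1981), which Blu and Luisier (2007) minimized over linear families of denoisers. Replacing a nonlinearity by a polynomial is standard in agnostic learning (Kalai et al. 2008). These two ideas essentially settle the case of one transform with a fixed shrinkage rule. They do not handle the choice among $K$ transforms.

Moments of order $2t$ reduce a factor $K$ to $K^{O(1/t)}$ in the clustering algorithms of Hopkins and Li (2018) and Kothari et al. (2018), and in the batch regression algorithm of Diakonikolas et al. (2025). Those works estimate parameters of planted models. We apply the same tradeoff to the error in Stein's identity, which requires no planted model. Unbiased moment estimation by Hermite polynomials is classical; see Wu and Yang (2020). Our lower bound adapts the Fourier argument for parities (Blum et al. 1994; Kearns 1998).

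#### 1.2.4 Organization

Section 2 defines the competing estimates and our convex formulation. Section 3 gives the algorithms and their cost. Section 4 states and proves the guarantees, and Sect. 5 concludes.

## 2 OCTOBOS Denoisers and a Convex Formulation

### 2.1 The Patch Model

We scale the data so that the known noise level is $\sigma=1$. The image $x\in\mathbb R^P$ is deterministic, and we observe $y=x+z$ with $z\sim\mathcal N(0,I)$.

Each of the operators $R_1,\dots,R_N$ extracts $n$ distinct pixels. Every pixel lies in exactly $\nu$ patches, where $1\le\nu\le n$. Disjoint patches have $\nu=1$, and fully overlapping patches with wrap-around have $\nu=n$. We write $x_i=R_ix$, $y_i=R_iy$ and $z_i=R_iz$, and let $\mathrm{Av}$ denote the average over $i$.

Patch estimates $v=(v_i)$ are assembled into the image $\mathcal R(v)=\nu^{-1}\sum_iR_i^Tv_i$. Since $Nn=\nu P$,

$$\frac1P\|\mathcal R(v)\|^2\le\frac1n\mathrm{Av}\|v_i\|^2,\qquad \frac1P\langle z,\mathcal R(v)\rangle=\frac1n\mathrm{Av}\langle z_i,v_i\rangle. \tag{1}$$

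We put $\mathrm{RMSE}(x')=\|x'-x\|/\sqrt P$. A single constant $L\ge2$ controls all scales.

**Assumption 1** Every clean patch satisfies $\|x_i\|\le L\sqrt n$.

### 2.2 The Competing Estimates

Let $H_s$ keep the $s$ entries of largest magnitude of a vector and zero the others.

**Definition 1** Take labels $k_i\in\{1,\dots,K\}$ and matrices $G_k,A_k,W_k\in\mathbb R^{n\times n}$ of spectral norm at most $L$. A *$K$-transform estimate* is an image $x^\circ=\mathcal R(v^\circ)$ of one of two forms.

(a) *Thresholding.* The levels $s_i\in\{0,\dots,n\}$ are arbitrary, all but at most $L$ rows of each $W_k$ have norm at least $1/L$, and

$$v_i^\circ=y_i-A_{k_i}\big(W_{k_i}y_i-H_{s_i}(W_{k_i}y_i)\big). \tag{2}$$

(b) *Shrinkage.* The map $\psi_k$ applies to coordinate $j$ an $L$-Lipschitz function $\psi_{kj}$ with $|\psi_{kj}(0)|\le L$, and

$$v_i^\circ=G_{k_i}y_i+A_{k_i}\psi_{k_i}(W_{k_i}y_i). \tag{3}$$

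All of these choices may depend on both $x$ and $z$.

The patch update in Eq. (50) of Wen et al. (2015) is (2) with $A_k=(\tau I+W_k^TW_k)^{-1}W_k^T$. It satisfies the definition when $\|W_k\|,\|W_k^{-1}\|\le L$. Removing patch means composes $W_k$ with a projection of corank one, and is covered after replacing $L$ by $2L^4$. We do not include their final clipping of pixel values or their repeated passes.

**Definition 2** Let $h(a)=\frac1n\sum_{j}e^{|a_j|/L}$. A $K$-transform estimate is *light-tailed* if

$$\mathrm{Av}\,h(W_{k_i}y_i)\le L\qquad\text{and}\qquad \mathrm{Av}\,h(W_ky_i)\le L\quad\text{for every }k. \tag{4}$$

This condition concerns only histograms of noisy coefficients, so it can be checked for any given estimate. It permits Laplacian tails and arbitrary dependence between coefficients.

### 2.3 Problem Formulation

For a polynomial $f(u,\zeta)$ on $\mathbb R^n\times\mathbb R^n$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. With independent standard Gaussian vectors $g,g'$, define

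$$\bar f(a)=\mathbb E f(a+g,g),\qquad \mathcal Tf(u)=\mathbb E\bar f(u+\mathrm i g'),\qquad \mathrm i=\sqrt{-1}.$$

Both are real polynomials with explicitly computable coefficients. Every nonconstant monomial in $g+\mathrm ig'$ has mean zero, so

$$\mathbb E\,\mathcal Tf(a+g)=\bar f(a)\quad\text{for all }a\in\mathbb R^n. \tag{5}$$

Thus the observable quantity $\mathcal Tf(y_i)$ has the same mean as the unobservable $f(y_i,z_i)$.

Given an integer $D\ge1$, set

$$t=\left\lceil\frac{4\log(nK)}{\log n}\right\rceil,\qquad \ell=2t(D+3). \tag{6}$$

Then $nK\le n^{t/4}$ and $n^\ell\le(nK)^{10(D+3)}$. We abbreviate "sum of squares of polynomials" to SOS. Our formulation is

$$\min_{p,\{v_i,d_i\}}\ \frac1P\|y-\mathcal R(v)\|^2+\frac2n\mathrm{Av}\big[d_i+\mathcal Tp(y_i)\big] \tag{P1}$$

$$\text{s.t.}\quad p(y_i,\zeta)+d_i-\langle v_i,\zeta\rangle\ \text{ is SOS in }\zeta\quad\forall\,i,$$

$$\deg p\le\ell,\qquad\|p\|_1\le n^\ell,\qquad \|v_i\|_\infty,\,|d_i|\le(n+n\|y\|_\infty)^\ell\quad\forall\,i.$$

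At $\zeta=z_i$, the SOS constraint bounds the correlation of $v_i$ with the noise. The polynomial $p$ is shared by all patches, which prevents it from fitting that noise.

## 3 Denoising Algorithms and Properties

### 3.1 Algorithms

**Algorithm D1 (one image).** Find a feasible point of (P1) whose objective is within $1/n$ of the minimum. Output $\hat x=\mathcal R(v)$.

When patches are drawn from a distribution, we can instead train a reusable denoiser. In that setting, $x$, $z$ and $y=x+z$ denote random vectors in $\mathbb R^n$, with $z$ standard Gaussian and independent of $x$. Let $m(u,\zeta)$ list the monomials of degree at most $\ell/2$. For $Q\succeq0$, put

$$p_Q=m^TQm+n^{-2\ell}\sum_{|\alpha|\le\ell/2}\zeta^{2\alpha},$$

$$\Phi(Q,u)=\min_{v,d}\big\{\|u-v\|^2+2d:\ p_Q(u,\zeta)+d-\langle v,\zeta\rangle\text{ is SOS in }\zeta\big\}. \tag{7}$$

The training problem is

$$\min_Q\ J(Q)=\mathbb E\big[\Phi(Q,y)+2\mathcal Tp_Q(y)\big]\quad\text{s.t.}\quad Q\succeq0,\ \ \operatorname{tr}Q\le n^\ell. \tag{P2}$$

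**Algorithm D2 (random patches).** Find a feasible $\hat Q$ within $1$ of the minimum of (P2). Given $u$, solve (7) at $\hat Q$ to within $1$, and return the resulting $v$ as $\hat F(u)$.

### 3.2 Computational Cost

**Proposition 1** *Algorithm D1 runs in time polynomial in $P$, $n^\ell$ and the bit length of the data.*

*Proof* Each SOS constraint equates a polynomial with a quadratic form, in the monomials of $\zeta$, whose Gram matrix $Q_i$ is positive semidefinite. So (P1) minimizes a convex quadratic under semidefinite constraints of polynomial size.

The point $p=\sum_{|\alpha|\le\ell/2}\zeta^{2\alpha}$, $v_i=0$, $d_i=0$, $Q_i=I$ is strictly feasible. Within the subspace defined by the linear equations, the feasible set contains a ball of radius $2^{-\mathrm{poly}}$ around it.

Integrating the $i$th identity over $[-1,1]^n$ bounds the inner product of $Q_i$ with a fixed positive definite rational matrix of polynomial bit size. Hence the feasible set lies in a ball of radius $2^{\mathrm{poly}}$. The ellipsoid method now applies (Grötschel et al. 1988). □

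The same argument applies to (7). The pair $(v,d)=(0,0)$ is strictly feasible, and $d\ge-p_Q(u,0)$ confines the minimizers to an explicit box.

Real data are read to polynomially many bits. The rounding error can be counted as part of $z$, since the proof of Lemma 1 leaves room for it.

## 4 Performance Analysis

### 4.1 Main Results

**Theorem 1** *For every $L\ge2$ and $\epsilon\in(0,1)$ there are positive constants $D,C,c,n_0$ with the following property. Let $n\ge n_0$ and $\log K\le n^c$, and let Assumption 1 hold. Then Algorithm D1 runs in time polynomial in $P$ and $(nK)^C$. With probability at least $1-(nK)^C/N$,*

$$\mathrm{RMSE}(\hat x)\le\mathrm{RMSE}(x^\circ)+\epsilon \tag{8}$$

*simultaneously for all light-tailed $K$-transform estimates $x^\circ$.*

Because (8) is simultaneous, it applies to transforms learned from $y$ by any method, and to those that are best for the clean image, provided that they meet Definitions 1 and 2.

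**Corollary 1** *Take $D=1$, and let Assumption 1 hold. There are absolute constants $C,c>0$ such that, for $n\ge n_0(L)$ and $\log K\le n^c$, with probability at least $1-(nK)^C/N$,*

$$\mathrm{RMSE}(\hat x)^2\le\mathrm{RMSE}(x^\circ)^2+9n^{-1/4}$$

*for all estimates with $v_i^\circ=G_{k_i}y_i+a_{k_i}$, $\|G_k\|\le L$ and $\|a_k\|\le L\sqrt n$. No tail condition is required.*

A random vector $x$ is *$b$-subgaussian* if $\mathbb Ee^{\langle a,x\rangle}\le e^{b^2\|a\|^2/2}$ for all $a$. For a random patch estimate $v$, let $\mathrm{Err}(v)=(\mathbb E\|v-x\|^2/n)^{1/2}$.

A *statistical query* of tolerance $\theta$ returns $\mathbb E\phi(y)$ to within $\theta$, for a chosen $\phi:\mathbb R^n\to[-1,1]$. Polynomially many queries of inverse polynomial tolerance can be answered, with high probability, from polynomially many noisy samples.

**Theorem 2** *For every $b\ge1$, $L\ge2$ and $\epsilon\in(0,1)$ there are $D,C,n_0$ with the following property. Let $n\ge n_0$ and $K\le n^{\log n}$, and let $x$ be $b$-subgaussian. Algorithm D2 can be run in time $(nK)^C$ using only statistical queries of tolerance $(nK)^{-C}$. With probability at least $0.99$, it returns a polynomial-time denoiser with*

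$$\mathrm{Err}(\hat F(y))\le\mathrm{Err}(v^\circ)+\epsilon$$

*for every $v^\circ$ of the form (2) or (3) with non-random matrices and functions as in Definition 1. The label and the sparsity level may be arbitrary random variables.*

**Corollary 2** *Let $x=W_k^T\alpha$, where the label $k\in\{1,\dots,K\}$ has any distribution and the $W_k$ are arbitrary orthogonal matrices. Given $k$, let the entries of $\alpha$ be independent and $b$-subgaussian, with unknown laws. For $n\ge n_0(b,\epsilon)$ and $K\le n^{\log n}$, Algorithm D2 attains*

$$\mathrm{Err}(\hat F(y))\le\mathrm{Err}\big(\mathbb E[x\mid y]\big)+\epsilon$$

*with probability at least $0.99$, in time $(nK)^{C(b,\epsilon)}$.*

This includes Bernoulli–Gaussian codes of bounded variance at every sparsity rate. It also includes all mixtures of centered Gaussians with covariances of bounded spectral norm.

For orthogonal transforms and $A_k=W_k^T$, estimate (2) is $W_k^TH_s(W_ky)$. We now let it keep coefficients from all blocks of the stacked matrix $W$.

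**Theorem 3** *There are positive absolute constants $b_0,c_0,K_0,n_1$ such that, for $n\ge n_1$ and $K_0\le K\le n^{\log n}$, some family of $b_0$-subgaussian laws on $\{\pm1\}^n$ has both of the following properties.*

(a) *For each law there is a stack $W$ of at most $K$ orthogonal matrices with*

$$\mathrm{Err}\big(W^TH_s(Wy)\big)^2\le1/\log_2K,$$

*where $s$ counts the entries of $Wy$ whose magnitude exceeds a fixed threshold.*

(b) *Suppose that an algorithm makes at most $n^{c_0\log K}$ statistical queries of tolerance at least $n^{-c_0\log K}$, and outputs any denoiser $\hat F$. Then, for some law in the family and some valid answers, $\mathrm{Err}(\hat F(y))^2\ge1/8$ with probability at least $0.99$.*

Take $K=n$, for example. On the same class of distributions, competing with the best union of transforms has polynomial statistical query complexity. Competing with the best unstructured use of as many atoms does not.

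### 4.2 Proofs

We establish Theorem 1 through the following steps.

(i) Averages of low-degree polynomials over the patches concentrate.

(ii) The output competes with every feasible point that has small slack.

(iii) The error in Stein's identity has small high moments for each polynomial denoiser.

(iv) One polynomial bounds these errors for all the denoisers together.

(v) Every light-tailed estimate is close to one made of polynomial denoisers.

The degree $D$ and a coefficient bound $M$ are fixed in Lemma 5, in terms of $L$ and $\epsilon$ only. We take $c=1/(8(3D+1))$, and assume that $n$ is large in terms of these constants. Then

$$t^{3D+1}\le n^{1/8},\qquad \ell\le n. \tag{9}$$

The letter $C$ denotes constants independent of $n$, $K$ and $t$.

#### 4.2.1 Proof of Theorem 1 and Corollary 1

**Lemma 1** *Under Assumption 1, with probability at least $1-n^{7\ell}/N$, every polynomial $f$ of degree at most $\ell$ satisfies*

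$$|\mathrm{Av}f(y_i,z_i)-\mathrm{Av}\bar f(x_i)|\le n^{-\ell}\|f\|_1, \tag{10}$$

$$|\mathrm{Av}\,\mathcal Tf(y_i)-\mathrm{Av}\bar f(x_i)|\le n^{-\ell}\|f\|_1. \tag{11}$$

*Proof* It suffices to treat monomials, of which there are at most $(2n+1)^\ell\le n^{2\ell}$. By (5), both differences have mean zero.

We have $\mathcal Tf(y_i)=\mathbb E_{g,g'}f(x_i+z_i+g+\mathrm ig',g)$. Each coordinate of the arguments has $L^{2\ell}$ norm at most $L\sqrt n+3\sqrt{2\ell}\le n$. Jensen's and Hölder's inequalities give $\mathbb E(\mathcal Tf(y_i))^2\le n^{2\ell}$. The same bound holds for $\mathbb Ef(y_i,z_i)^2$.

Each patch meets at most $n^2$ patches, and disjoint patches have independent noise. So each average has variance at most $n^{2\ell+2}/N$. Chebyshev's inequality at deviation $n^{-\ell}/2$ and a union bound give failure probability at most $8n^{6\ell+2}/N\le n^{7\ell}/N$. □

The *slack* of a feasible point of (P1) is

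$$e_i=p(y_i,z_i)+d_i-\langle v_i,z_i\rangle\ge0.$$

**Lemma 2** *If (10) and (11) hold, every feasible point of (P1) satisfies*

$$\mathrm{RMSE}(\hat x)^2\le\mathrm{RMSE}(\mathcal R(v))^2+\frac2n\mathrm{Av}\,e_i+\frac9n.$$

*Proof* Let $V$ be the objective value of the point, and let $\Delta=(2\langle z,x\rangle+\|z\|^2)/P$. Expanding the square and using (1) gives

$$\mathrm{RMSE}(\mathcal R(v))^2=\frac1P\|y-\mathcal R(v)\|^2+\frac2n\mathrm{Av}\langle z_i,v_i\rangle-\Delta.$$

Consequently,

$$\mathrm{RMSE}(\mathcal R(v))^2+\frac2n\mathrm{Av}\,e_i=V-\Delta+\frac2n\mathrm{Av}\big[p(y_i,z_i)-\mathcal Tp(y_i)\big].$$

The last term has magnitude at most $4/n$, because $\|p\|_1\le n^\ell$. Apply this identity to the given point and to the point found by the algorithm. The latter has nonnegative slack and objective at most $V+1/n$. □

The next three lemmas use only (10) and the bound

$$\mathrm{Av}\|x_i\|^{2t}\le(L^2n)^t. \tag{12}$$

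They remain valid when $i$ ranges over any probability space and $\mathrm{Av}$ denotes expectation.

Call a map $F(u)=Gu+Aq(Wu)$ *tame* if:

- $\|G\|,\|A\|,\|W\|\le L$;
- $q$ applies to each coordinate a polynomial of degree at most $D$, with coefficients bounded by $M$;
- $\mathrm{Av}\,h(Wy_i)\le L$.

Its *Stein error* is the polynomial

$$S_F(u,\zeta)=\langle\zeta,F(u)\rangle-\operatorname{div}F(u).$$

**Lemma 3** *Assume (10) and (12). Every tame $F$ satisfies $\|S_F\|_1\le n^{D+3}$ and*

$$\mathrm{Av}\,S_F(y_i,z_i)^{2t}\le(Ct^{3D+1}n)^t.$$

*Proof* Let $w_j$ be the rows of $W$ and $a_j$ the columns of $A$. Then

$$S_F=\langle\zeta,Gu\rangle-\operatorname{tr}G+\sum_j\big[\langle a_j,\zeta\rangle q_j(\langle w_j,u\rangle)-\langle a_j,w_j\rangle q_j'(\langle w_j,u\rangle)\big].$$

The linear forms here have coefficient norm at most $L\sqrt n\le n$. Hence $\|S_F\|_1\le Cn^{D+2}\le n^{D+3}$.

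Freeze $F$ and $i$, and put $u=x_i+g$ with a fresh standard Gaussian $g$. We have

$$\|F(u)\|\le L\|u\|+L\|q(Wu)\|,\qquad\|\nabla F(u)\|_F\le L\sqrt n+L^2\|q'(Wu)\|.$$

Lemma 6 of the Appendix therefore gives

$$\mathbb E_gS_F(u,g)^2\le C\Big(\|x_i\|^2+n+\mathbb E_g\sum_j\langle w_j,u\rangle^{2D}\Big).$$

As a polynomial in $g$, $S_F(u,g)$ has degree at most $D+1$. Let $f(u)=\frac1n\sum_j\langle w_j,u\rangle^{2Dt}$. Lemma 7 and Jensen's inequality give

$$\mathbb E_gS_F(u,g)^{2t}\le(Ct^{D+1})^t\big(\|x_i\|^{2t}+n^t+n^t\bar f(x_i)\big). \tag{13}$$

Both $f$ and $S_F^{2t}$ have degree at most $\ell$ and coefficient norm at most $n^\ell$. So (10) applies to each of them with error at most $1$.

Since $|\xi|^r\le(rL)^re^{|\xi|/L}$, tameness gives $\mathrm{Av}f(y_i)\le L(2DtL)^{2Dt}$. By (10), $\mathrm{Av}\bar f(x_i)\le(Ct^{2D})^t$. Now average (13), use (12), and apply (10) to $S_F^{2t}$. □

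The Stein error thus has scale about $\sqrt n$, while errors of size $o(n)$ are harmless. This margin pays for the choice among many transforms.

**Lemma 4** *Assume (10) and (12). Let $F_1,\dots,F_{K'}$ be tame, with $K'\le nK$. There is a polynomial $p=m^TQm$, with $Q\succeq0$, $\operatorname{tr}Q\le n^\ell$ and $\|p\|_1\le n^\ell$, such that*

$$p\pm S_{F_k}\ \text{ is SOS for every }k,\qquad\mathrm{Av}\,p(y_i,z_i)\le2n^{3/4}.$$

*Proof* Put $\lambda=n^{3/4}$ and

$$p=\lambda\Big(1+\sum_{k=1}^{K'}(S_{F_k}/\lambda)^{2t}\Big).$$

The univariate polynomials $1\pm\xi+\xi^{2t}$ are nonnegative, and hence SOS. Substituting $\xi=S_{F_k}/\lambda$ shows that $p\pm S_{F_k}$ is SOS.

The displayed squares define a Gram matrix $Q$. Both $\operatorname{tr}Q$ and $\|p\|_1$ are at most

$$\lambda+K'\lambda^{1-2t}n^\ell\le\lambda+n^{3/4-5t/4}n^\ell\le n^\ell.$$

Finally, Lemma 3, the bound $K'\le n^{t/4}$ and (9) give

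$$\mathrm{Av}\,p(y_i,z_i)\le\lambda\big(1+(Ct^{3D+1}n^{-1/4})^t\big)\le2\lambda.\qquad\square$$

**Lemma 5** *There are $D$ and $M$, depending only on $L$ and $\epsilon$, such that the following holds under (10) and (12). For every light-tailed $K$-transform estimate there are at most $nK$ tame maps $F_k$, and labels $k_i'$, with*

$$\mathrm{Av}\|F_{k_i'}(y_i)-v_i^\circ\|^2\le\epsilon^2n/4. \tag{14}$$

*Proof* Write $\xi_{ij}=(W_{k_i}y_i)_j$.

*Shrinkage.* Suppose that the functions in (3) are $\Lambda$-Lipschitz, with values at zero bounded by $\Lambda$, for some constant $\Lambda$. Use Lemma 8 to replace them by polynomials with error at most $\eta e^{|\xi|/(2L)}$. The resulting maps are tame for suitable $D$ and $M$. By (4), the mean square change per coordinate is at most $L^3\eta^2$. Choose $\eta$ so that this is at most $(\epsilon/4)^2$.

*Thresholding.* Choose $\tau_i\ge0$ so that $H_{s_i}$ keeps all entries of magnitude above $\tau_i$ and zeroes all those below it. Let $T\ge1$ be large and $\delta$ small, with $T/\delta$ an integer. Choose an integer $0\le r_i<T/\delta$ with

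$$\min(\tau_i,T)\in I_{r_i},\qquad I_r=[r\delta,(r+1)\delta].$$

Let $\chi_r$ equal $1$ to the left of $I_r$, equal $0$ to its right, and be linear on it. The function $\psi^r(\xi)=\xi\chi_r(|\xi|)$ is $(1+T/\delta)$-Lipschitz. Put

$$\tilde v_i=y_i-A_{k_i}\psi^{r_i}(W_{k_i}y_i).$$

This is a shrinkage estimate with $KT/\delta\le nK$ classes.

The $j$th entry of the bracket in (2) differs from $\psi^{r_i}(\xi_{ij})$ by at most $|\xi_{ij}|$. The two agree unless $|\xi_{ij}|\in I_{r_i}$ or $|\xi_{ij}|>T$. Let $\omega$ be the fraction of pairs $(i,j)$ with $|\xi_{ij}|\in I_{r_i}$. By (4),

$$\frac1n\mathrm{Av}\|\tilde v_i-v_i^\circ\|^2\le L^2\Big(T^2\omega+L\sup_{\xi\ge T}\xi^2e^{-\xi/L}\Big). \tag{15}$$

The thresholds may depend on the noise, so $\omega$ needs a uniform bound. We obtain it from Lemma 4.

Let $\beta_r(\xi)=\big(1-\operatorname{dist}(|\xi|,I_r)/\delta\big)_+$. Lemma 8 gives a polynomial $q_r$ with $q_r(0)=0$ and

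$$|q_r'(\xi)-\beta_r(\xi)|\le\delta e^{|\xi|/(2L)}.$$

Integration gives $|q_r(\xi)|\le5L\delta e^{|\xi|/(2L)}$. For suitable $D$ and $M$, the maps $B_{k,r}(u)=W_k^Tq_r(W_ku)$ are tame. Writing $w_{kj}$ for the rows of $W_k$, we have

$$\operatorname{div}B_{k,r}(u)=\sum_j\|w_{kj}\|^2q_r'(\langle w_{kj},u\rangle).$$

Let $B_i=B_{k_i,r_i}$. Lemma 4 shows that $\mathrm{Av}|S_{B_i}(y_i,z_i)|\le2n^{3/4}$, and (10) gives $\mathrm{Av}\|z_i\|^2\le4n$. Using the condition on row norms, (4) and the Cauchy–Schwarz inequality, we get

$$\begin{aligned}\frac{\omega-L/n}{L^2}&\le\frac1n\mathrm{Av}\operatorname{div}B_i(y_i)+L^3\delta\\&\le\frac1n\mathrm{Av}\big\langle W_{k_i}z_i,\,q_{r_i}(W_{k_i}y_i)\big\rangle+2n^{-1/4}+L^3\delta\\&\le11L^3\delta+2n^{-1/4}.\end{aligned}$$

So $\omega\le12L^5\delta$ for large $n$. Choose first $T$ and then $\delta$ to make (15) at most $(\epsilon/4)^2$. Applying the shrinkage case to $\tilde v$ proves (14).

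The choices of $T$, $\delta$ and $\eta$ depend only on $L$ and $\epsilon$. We take $D$ and $M$ large enough for all the uses of Lemma 8 above. □

We now prove Theorem 1. Work on the event of Lemma 1, and note that Assumption 1 implies (12). Given $x^\circ$, take the maps of Lemma 5 and the polynomial $p$ of Lemma 4, and set

$$v_i=F_{k_i'}(y_i),\qquad d_i=\operatorname{div}F_{k_i'}(y_i). \tag{16}$$

The $i$th constraint polynomial in (P1) is $(p-S_{F_{k_i'}})(y_i,\zeta)$, which is SOS. The bounds on $v_i$ and $d_i$ follow from $\|S_{F_k}\|_1\le n^\ell$. So the point is feasible.

Its slack satisfies $e_i\le2p(y_i,z_i)$, and hence $\mathrm{Av}\,e_i\le4n^{3/4}$. Lemma 2 gives

$$\mathrm{RMSE}(\hat x)^2\le\mathrm{RMSE}(\mathcal R(v))^2+9n^{-1/4}. \tag{17}$$

By (1) and (14),

$$\mathrm{RMSE}(\hat x)\le\mathrm{RMSE}(x^\circ)+\epsilon/2+3n^{-1/8}.$$

This proves (8) for large $n$. The probability and running time follow from (6), Lemma 1 and Proposition 1.

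For Corollary 1, the map $G_ku+a_k$ is already tame with $D=M=1$. Indeed, take $W=0$, $q\equiv1$ and $A=a_k\mathbf 1^T/n$. So (17) applies directly. □

#### 4.2.2 Proof of Theorem 2 and Corollary 2

Let $\mathrm{Av}$ now denote expectation. Then (10) holds with zero error. We first verify (12) and (4) with a larger constant $L'=L'(b,L)$ in place of $L$.

*Moments.* Averaging the subgaussian bound over $a=g/(\sqrt2\,b)$ gives

$$\mathbb Ee^{\|x\|^2/(4b^2)}\le2^{n/2}. \tag{18}$$

Since $\xi^n\le(n/e)^ne^\xi$ for $\xi\ge0$, it follows that $\mathbb E\|x\|^{2n}\le(4b^2n)^n$. As $t\le n$, (12) holds for $L'\ge2b$.

*Tails.* Each $W_ky$ is $\kappa$-subgaussian, with $\kappa=L\sqrt{b^2+1}$. Let $a_j$ be the maximum over $k$ of the $j$th largest magnitude in $W_ky$. A union bound over $k$, sets of $j$ rows and their signs gives

$$\Pr(a_j>\kappa\xi)\le K(2en/j)^je^{-j\xi^2/2}.$$

Put $\rho_j=\sqrt{2(\log K)/j}+\sqrt{2\log(2en/j)}$. Then $\Pr(a_j/\kappa>\rho_j+\xi)\le e^{-\xi^2/2}$ for $\xi\ge0$. Since $\log K\le\log^2n$,

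$$\mathbb Ee^{a_j/(2\kappa)}\le Ce^{\rho_j/2}\le Cn^{1/\sqrt{2j}}(n/j)^{1/4},$$

with absolute constants. The terms with $j\le\log^2n$ sum to $o(n)$, because $1/\sqrt2+1/4<1$. The remaining terms sum to $O(n)$. Hence $\mathbb E\max_kh(W_ky)$ is bounded by an absolute constant when $h$ is defined with $L'\ge2\kappa$. For large $L'$, (4) therefore holds for every choice of labels.

*Risk.* Every square-integrable random vector $v$ satisfies

$$\mathbb E\|v-x\|^2=\mathbb E\|y-v\|^2+2\mathbb E\langle z,v\rangle-n. \tag{19}$$

Evaluate the constraint in (7) at $\zeta=z$, and use (5). This gives

$$\mathbb E\|\hat F(y)-x\|^2\le J(\hat Q)+1-n.$$

Given $v^\circ$, take $Q$, $v$ and $d$ from Lemmas 4 and 5 and from (16). The matrix $Q$ is feasible for (P2). The pair $(v,d)$ is feasible for (7) at $u=y$, even if its label depends on $x$. The term added to $m^TQm$ in $p_Q$ has Gaussian mean at most $1$. So (19) and the slack bound give

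$$J(Q)\le\mathbb E\|v-x\|^2+n+8n^{3/4}+2.$$

Since $J(\hat Q)\le J(Q)+1$, we obtain $\mathrm{Err}(\hat F(y))^2\le\mathrm{Err}(v)^2+9n^{-1/4}$. Together with (14), this is the required bound.

*Queries and time.* The function $J$ is convex, because (7) partially minimizes a jointly convex problem. Also,

$$-2p_Q(u,0)\le\Phi(Q,u)\le\|u\|^2.$$

So the integrand of $J$ is bounded in magnitude by $n^{C\ell}(1+\|y\|)^\ell$. Here $\ell=O(\log n)$. By the analogue of (18) for $y$, the region $\|y\|>n$ contributes at most $e^{-n}$.

On the remaining region, the integrand is bounded by $n^{C\ell}$ and can be evaluated in polynomial time. One statistical query thus evaluates $J(Q)$ to any prescribed accuracy $n^{-O(\ell)}$, with tolerance $n^{-O(\ell)}$.

Lemma 9 now solves (P2) in time $n^{O(\ell)}\le(nK)^C$. Running it a constant number of times at accuracy $1/2$, and keeping the best value, raises the success probability to $0.99$. This proves Theorem 2.

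For Corollary 2, conditioning on the label can only reduce the minimum error. Moreover,

$$\mathbb E[x\mid y,k]=W_k^T\eta_k(W_ky),$$

where each $\eta=\eta_{kj}$ is a scalar posterior mean, $\eta(\xi)=\mathbb E[\alpha_j\mid\alpha_j+g=\xi]$. Its derivative is the posterior variance, so $\eta$ is nondecreasing.

Let $\varphi$ be the standard Gaussian density. By Chebyshev's inequality, the density of $\alpha_j+g$ at $\xi$ is at least $\frac34\varphi(|\xi|+2b)$. The posterior second moment is therefore at most

$$\frac{4b^2\varphi(0)}{3\varphi(|\xi|+2b)}.$$

This bounds $|\eta|$ and $\eta'$ on $[-T,T]$ in terms of $b$ and $T$.

Let $\psi$ agree with $\eta$ on $[-T,T]$ and be constant beyond each endpoint. Then

$$|\eta(\xi)-\psi(\xi)|\le|\eta(\xi)-\eta(0)|\,\mathbf 1_{|\xi|>T}.$$

Jensen's inequality bounds the fourth moment of $\eta(\alpha_j+g)$ in terms of $b$. So the mean square difference tends to zero as $T\to\infty$, uniformly over the laws. Choose $T$ to make it at most $\epsilon^2/4$, and apply Theorem 2 with accuracy $\epsilon/2$ to $W_k^T\psi_k(W_ky)$. □

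#### 4.2.3 Proof of Theorem 3

*A code.* Let $r$ be the power of two in $(100\log_2K,\,200\log_2K]$. By taking $K_0$ and $n_1$ large, we may assume that $r$ is large and $r^8\le n$. Put $K_1=2^{\lfloor r/200\rfloor}\le K$. Fix $\gamma\in(0,1/2)$ whose binary entropy is less than $1/200$.

Under entrywise multiplication, the rows of the Sylvester–Hadamard matrix and their negatives form a subgroup $\mathcal C_0$ of $\{\pm1\}^r$. Let $\mathcal C$ be generated by $\mathcal C_0$ and $\log_2K_1$ independent uniform vectors. With positive probability, both of the following hold.

1. There are $K_1$ cosets of $\mathcal C_0$ in $\mathcal C$, and every word outside $\mathcal C_0$ has entry sum of magnitude at most $r/4$.
2. For every nonempty set $U$ of at most $\gamma r$ coordinates, $\prod_{j\in U}c_j$ has mean zero over $c\in\mathcal C$.

Indeed, every product that involves a nonempty set of the new generators is uniform. So the first property fails with probability at most $4rK_1e^{-r/32}$. A given $U$ violates the second with probability at most $1/K_1$, and there are $o(K_1)$ such sets.

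Up to signs and division by $\sqrt r$, each coset is an orthonormal basis of $\mathbb R^r$. Atoms from different bases have inner products of magnitude at most $1/4$.

*The family.* Let $\pi$ be a list of $\lfloor(n-n/r)/r\rfloor$ disjoint ordered groups of $r$ coordinates. Between $n/r$ and $2n/r$ coordinates remain. Under the law $\mu_\pi$, each group is an independent uniform word of $\mathcal C$, and the remaining coordinates are independent uniform signs.

A uniform word $c$ is symmetric. Let $a$ be a unit vector. For $2j\le\gamma r$, property 2 gives $\mathbb E\langle a,c\rangle^{2j}\le(2j-1)!!$. For larger $j$, this moment is at most

$$r^j\le(2j/\gamma)^j\le(2e/\gamma)^j(2j-1)!!.$$

Summing the exponential series and using independence shows that $\mu_\pi$ is $b_0$-subgaussian, with $b_0^2=2e/\gamma$.

*Part (a).* Let $W_k$ act by the $k$th basis on each group and by the identity on the remaining coordinates. Use the threshold $\sqrt r/2$.

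Within a group, all $K_1r$ noise coefficients have magnitude below $\sqrt r/4$, except with probability at most $2K_1re^{-r/32}$. In that case exactly the correct atom is kept, which contributes at most $1$ to the expected squared error.

The output on the group is always a sum of $K_1$ orthogonal projections of its input. By the Cauchy–Schwarz inequality, the exceptional event contributes at most

$$CK_1^2r\,(2K_1re^{-r/32})^{1/2}=o(1).$$

A remaining coordinate is estimated by $K_1y_j\mathbf 1_{|y_j|>\sqrt r/2}$, with expected squared error at most $3$. The error per pixel is thus at most $2/r+6/r\le1/\log_2K$.

*Part (b).* Choose $\pi$ uniformly. Let $\mu^j$ be the law in which only the first $j$ groups are codewords and all other coordinates are uniform signs. In particular, $\mu^0$ is uniform on the cube.

Fix $f:\{\pm1\}^n\to[-1,1]$, and condition on the positions of the first $j-1$ groups. Average $f$ over their codewords to obtain a function $f'$ of at least $n/r$ other coordinates. If $\Gamma_j$ is the $j$th group, Fourier expansion and property 2 give

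$$|\mathbb E_{\mu^j}f-\mathbb E_{\mu^{j-1}}f|\le\sum_{U\subset\Gamma_j,\ |U|>\gamma r}|\widehat{f'}(U)|.$$

A given $U$ lies in $\Gamma_j$ with probability at most $(r^2/n)^{|U|}$. By the Cauchy–Schwarz inequality and Parseval's identity, the expected square of the right side is at most

$$2^r(r^2/n)^{\gamma r}\le n^{-\gamma r/2}.$$

Put $\theta=n^{-\gamma r/15}$. Summing over $j$ gives

$$\mathbb E_\pi|\mathbb E_{\mu_\pi}f-\mathbb E_{\mu^0}f|\le n^{1-\gamma r/4}\le\theta^3.$$

By Markov's inequality,

$$\Pr_\pi\big(|\mathbb E_{\mu_\pi}f-\mathbb E_{\mu^0}f|>\theta\big)\le\theta^2. \tag{20}$$

Take $c_0=\gamma$. The algorithm then makes at most $1/\theta$ queries, each of tolerance at least $\theta$. Fix its random bits and answer all queries according to $\mu^0$. This fixes the queries and the output $\hat F$ independently of $\pi$. We may clip $\hat F$ to $[-1,1]^n$, since this can only reduce its error.

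Apply (20) to $f(x)=\mathbb E_z\phi(x+z)$ for each query $\phi$, and to

$$f(x)=\mathbb E_z\|\hat F(x+z)-x\|^2/(4n).$$

With probability at least $1-2\theta$, all the answers are valid for $\mu_\pi$, and the mean square errors under $\mu_\pi$ and $\mu^0$ differ by at most $4\theta$.

Under $\mu^0$, any estimator misses the sign of each coordinate with probability at least $\Pr(\mathcal N(0,1)>1)>0.158$. Each miss costs at least $1$. So the error under $\mu_\pi$ is at least $0.158-4\theta\ge1/8$.

Averaging over the random bits yields a fixed $\pi$ for which this happens with probability at least $1-2\theta\ge0.99$. The oracle gives the $\mu^0$ answer whenever it is valid, and the exact answer otherwise. □

## 5 Conclusions

At fixed accuracy and bounded signal-to-noise ratio, the best light-tailed union of well-scaled transforms can be nearly matched in polynomial time from noisy data, given large patches and polynomially many of them. Knowledge of the clean image, the clusters or the transforms then gives only an arbitrarily small advantage per pixel. The restriction that each patch uses one transform is what permits this. Without it, statistical query algorithms need complexity $n^{\Omega(\log K)}$.

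These are complexity results. The exponents are large and depend on the accuracy and the scale bounds, so the method does not replace alternating minimization in practice. It also returns no transforms or sparse codes. It remains open whether the tail condition in Theorem 1 can be removed, and whether similar guarantees hold for inverse problems such as MRI and CT.

## Appendix: Useful Lemmas

Throughout, $g$ is a standard Gaussian vector.

**Lemma 6** (Stein 1981; Bellec and Zhang 2021) *For a polynomial map $F:\mathbb R^n\to\mathbb R^n$,*

$$\mathbb E\big(\langle g,F(g)\rangle-\operatorname{div}F(g)\big)^2=\mathbb E\big[\|F(g)\|^2+\operatorname{tr}\big((\nabla F(g))^2\big)\big].$$

*The trace is at most $\|\nabla F(g)\|_F^2$.*

**Lemma 7** (Gaussian hypercontractivity; Janson 1997, Chap. 5) *If $f$ is a polynomial of degree at most $d$ and $t\ge1$ is an integer, then*

$$\mathbb Ef(g)^{2t}\le(2t-1)^{dt}\big(\mathbb Ef(g)^2\big)^t.$$

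The next lemma is a uniform version of classical weighted polynomial approximation.

**Lemma 8** *Given $L,\Lambda,\eta>0$, there are $D$ and $M$ with the following property. For every $\Lambda$-Lipschitz $\psi$ with $|\psi(0)|\le\Lambda$, some polynomial $q$ of degree at most $D$, with coefficients bounded by $M$, satisfies $|\psi(\xi)-q(\xi)|\le\eta e^{|\xi|/(2L)}$ on $\mathbb R$.*

*Proof* Let $w(\xi)=e^{-|\xi|/(2L)}$. Suppose that a finite signed measure $\mu$ annihilates $qw$ for every polynomial $q$. The Fourier transform of $w\mu$ is analytic in a strip, and all its derivatives vanish at zero. Hence $\mu=0$. By the Hahn–Banach theorem, the functions $qw$ are dense in $C_0(\mathbb R)$.

The functions $\psi w$ are uniformly bounded and equicontinuous, and they tend to zero uniformly at infinity. They therefore have a finite $\eta/2$-net. Approximate each member of the net to within $\eta/2$ by a function $qw$. □

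**Lemma 9** (Feldman et al. 2017) *Let a convex body in $\mathbb R^d$ be given by a membership oracle and by concentric inner and outer balls of radii $r_0$ and $r_1$. A convex function on it with values in $[-1,1]$ can be minimized to accuracy $\delta$, with probability at least $2/3$, in time $\mathrm{poly}(d,1/\delta,\log(r_1/r_0))$. The algorithm needs only function values with error at most a constant multiple of $\delta/d$.*
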